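# A Trichotomy for Conservative Extensions of Frontier-Guarded Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Lutz, and Marcinkowski showed that conservativity of a set $T_2$ of tuple-generating dependencies (TGDs) over a set $T_1$ is undecidable for linear and for guarded TGDs, and decidable when both sets are frontier-one. We classify the problem for every way of drawing $T_1$ and $T_2$ from the linear, guarded, or frontier-guarded TGDs, with or without a bound on the frontier size. Both the query-based and the homomorphism-based version are decidable if $T_2$ is frontier-one, and also if $T_1$ is frontier-one and $T_2$ is linear. In all other cases the query-based version is $\Pi^0_1$-complete. The homomorphism-based version is then $\Sigma^1_1$-complete if both classes admit two frontier variables, and $\Pi^0_1$-complete otherwise. It is $\Sigma^1_1$-hard already for inclusion dependencies of width two and arity three, with $T_2$ fixed.

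## 1 Introduction

Tuple-generating dependencies (TGDs), or existential rules, serve both as database constraints and as an ontology language. In the second role they add knowledge to incomplete data, and the answers to a query are read off the chase of the data. Linear, guarded, and frontier-guarded TGDs are standard classes for which these answers can be computed (Baget et al. 2011).

When an ontology $T_1$ is replaced by $T_2$, one wants to know whether new answers can appear. Fix a data schema $\Sigma_D$ and a query schema $\Sigma_Q$. The set $T_2$ is *CQ-conservative* over $T_1$ if it gives no additional answer to any conjunctive query (CQ) over $\Sigma_Q$ on any $\Sigma_D$-database. It is *hom-conservative* if, on every such database, the $\Sigma_Q$-part of its chase maps homomorphically into the chase of $T_1$. The case $T_1=\emptyset$ is called *triviality*.

Jung, Lutz, and Marcinkowski (2022), henceforth JLM, proved that both problems are undecidable for linear TGDs and that triviality is undecidable for guarded TGDs. They also proved that triviality is decidable for linear TGDs, and that both problems are in 3ExpTime when $T_1$ and $T_2$ are frontier-one. Their reductions use recursive rules that pass on five variables, and relations whose arity grows with the input. This leaves open what happens for small frontiers and arities, and when only one of the two sets is frontier-one. It also leaves open how hard hom-conservativity is, since it quantifies over infinite objects.

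We answer these questions. The main results are the following.

1. Two frontier variables suffice for undecidability. For inclusion dependencies of width two and arity three, CQ-conservativity is $\Pi^0_1$-complete and hom-conservativity is $\Sigma^1_1$-complete, even for a fixed $T_2$. For guarded single-head TGDs with two frontier variables and arity three, triviality is $\Pi^0_1$-complete.
2. Both problems are decidable when $T_2$ is frontier-one and $T_1$ is frontier-guarded. More generally, $T_2$ may be frontier-guarded, provided that the frontier of each existential rule has size at most one or lies in a $\Sigma_Q$-atom of the rule.
3. Both problems are decidable when $T_1$ is frontier-one and $T_2$ is linear. When $T_1$ is frontier-one and $T_2$ is frontier-guarded, they are decidable for each given database.

Together these give the classification below. A double entry refers to CQ- and hom-conservativity, in this order, and asserts completeness.

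| | $T_2$ frontier-one | $T_2$ linear, frontier bound $\ge 2$ | $T_2$ guarded or frontier-guarded, bound $\ge 2$ |
|---|---|---|---|
| $T_1$ empty or frontier-one | decidable | decidable | $\Pi^0_1$ / $\Pi^0_1$ |
| $T_1$ linear, guarded or frontier-guarded, bound $\ge 2$ | decidable | $\Pi^0_1$ / $\Sigma^1_1$ | $\Pi^0_1$ / $\Sigma^1_1$ |

In particular, hom-conservativity for linear TGDs lies outside the arithmetical hierarchy. We do not determine the complexity of the decidable cases, and we do not improve the 3ExpTime bound of JLM.

The lower bounds develop an idea of JLM, in which a ladder-shaped part of one chase walks along two paths of the other and compares them through a shared element. We encode messages by path lengths, so that one shared element is enough. The decision procedures differ from those of JLM. We construct a sentence of guarded negation fixpoint logic that has a model iff hom-conservativity fails, and a *finite* model iff CQ-conservativity fails. Two technical proofs are placed in the appendix.

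**Related Work.** Query conservativity is decidable for many description logics of the DL-Lite and $\mathcal{ELI}$ families (Konev et al. 2011; Jung et al. 2020) and undecidable for $\mathcal{ALC}$ (Botoeva et al. 2019). Botoeva et al. (2016) survey the area. Our $\Sigma^1_1$-hardness proof uses the recurring tilings of Harel (1985). It is related to the result of Kuske and Lohrey (2010) that the existence of an infinite path in an automatic successor tree is $\Sigma^1_1$-complete. Cuvelier and Morvan (2026) study homomorphisms from automatic structures to a fixed finite target, whereas our source and target may both be infinite. Our grammars for the chase are a variant of the blocked trees of Thomazo et al. (2012) and of the linearization of guarded rules (Gottlob, Manna, and Pieris 2014).

## 2 Preliminaries

**Instances.** An *instance* is a set of facts whose *elements* are constants or nulls. A *database* is a finite instance without nulls. We write $\mathsf{adom}(I)$ for the set of elements of $I$, and $I|_\Sigma$ for the set of its facts over the schema $\Sigma$. Distance and connectedness refer to the Gaifman graph. A *structure* is an instance together with a non-empty domain that contains its elements.

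A *homomorphism* from $I$ to $J$ is a map on $\mathsf{adom}(I)$ that sends facts of $I$ to facts of $J$. We write $I\to J$ if some homomorphism fixes all constants of $I$, and $I\equiv J$ if also $J\to I$. We write $I\to^{\lim}J$ if $F\to J$ for all finite $F\subseteq I$. By König's lemma, $\to$ and $\to^{\lim}$ agree when $I$ is countable and $J$ is finite.

**TGDs.** A TGD is a constant-free rule $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ whose *body* $\phi$ and *head* $\psi$ are conjunctions of atoms. The body may be empty. The shared variables $\bar x$ form the *frontier*. The TGD is

- *existential* if $\bar z$ is non-empty, and *single-head* if $\psi$ is one atom;
- *linear* if $\phi$ has at most one atom;
- *guarded* if $\phi$ is empty or one of its atoms contains $\bar x\bar y$;
- *frontier-guarded* if $\phi$ is empty or one of its atoms contains $\bar x$;
- *frontier-one* if $|\bar x|\le 1$.

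An *inclusion dependency* (ID) has one body atom and one head atom, neither with a repeated variable. Its *width* is $|\bar x|$. Sets of TGDs and schemas are always finite.

The instance $\mathsf{chase}_T(D)$ is obtained from $D$ by applying each TGD of $T$ once to each frontier tuple at which its body comes to hold. It is a *universal model*: it satisfies $T$, and every homomorphism from $D$ to a model of $T$ extends to it. All universal models are equivalent under $\equiv$, so the choice of chase variant is immaterial. For a CQ $q$, we have $D,T\models q(\bar a)$ iff $\mathsf{chase}_T(D)\models q(\bar a)$.

**Guarded Negation.** The logic GNFO is built from atoms and equalities by $\wedge$, $\vee$, $\exists$, and guarded negation $\alpha\wedge\neg\varphi$. Here $\alpha$ is an atom or equality containing all free variables of $\varphi$. Frontier-guarded TGDs are expressible in GNFO.

GNFP adds least fixed points of positive formulas without first-order parameters. The fixed points range over tuples that lie in one fact or consist of one element, and fixed-point variables may not serve as guards. We use simultaneous fixed points, which Bekić's principle eliminates. We also use nullary symbols, which can be simulated with a dummy argument.

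We rely on three published results.

- **(F1)** It is decidable whether $D,T\models q(\bar a)$, for frontier-guarded $T$ and CQs $q$ (Baget et al. 2011).
- **(F2)** Every satisfiable GNFO sentence has a finite model. Satisfiability and finite satisfiability of GNFP sentences are both decidable (Bárány, ten Cate, and Segoufin 2015, building on Bárány and Bojańczyk 2012).
- **(F3)** Let $T$ be frontier-guarded and let $q(\bar x)$ be a CQ in which one atom contains all of $\bar x$. One can compute a frontier-guarded Datalog program that returns, on every database $D$, the tuples $\bar a$ with $D,T\models q(\bar a)$ (Bárány, Benedikt, and ten Cate 2018, Section 5).

The guard in (F3) may contain quantified variables, because one can add the rule $q(\bar x)\to\mathsf{Goal}(\bar x)$ and ask for $\mathsf{Goal}$. Empty bodies can be replaced by a fresh unary atom that holds everywhere. Every tuple derived by a frontier-guarded program lies in an input fact, so these programs translate into GNFP.

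## 3 Conservative Extensions

**Definition 1.** Let $T_1,T_2$ be sets of TGDs and $\Sigma_D,\Sigma_Q$ schemas. Then $T_2$ is *hom-conservative* over $T_1$ if
$$\mathsf{chase}_{T_2}(D)|_{\Sigma_Q}\to\mathsf{chase}_{T_1}(D)\quad\text{for all $\Sigma_D$-databases } D.$$
It is *CQ-conservative* over $T_1$ if the same holds with $\to^{\lim}$. For $T_1=\emptyset$ the two notions agree, and $T_2$ is then called *trivial*.

By Theorem 1 of JLM, the second notion is the one described in the introduction. JLM also require homomorphisms to be defined on elements outside $\Sigma_Q$-facts. This matters only when $\mathsf{chase}_{T_1}(\emptyset)$ is empty and $\mathsf{chase}_{T_2}(\emptyset)$ is not, a decidable condition that affects none of our results.

For $k\in\{1,2,\dots,\infty\}$, let $\mathsf L_k$, $\mathsf G_k$, and $\mathsf{FG}_k$ be the classes of linear, guarded, and frontier-guarded TGDs with at most $k$ frontier variables. We call $k$ the *frontier bound*. Thus $\mathsf{FG}_1$ is the class of frontier-one TGDs. Completeness always refers to many-one reductions.

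**Theorem 1.** *Let $\mathcal C_1,\mathcal C_2$ be among these classes, with frontier bounds $k_1,k_2$. We also allow $\mathcal C_1=\emptyset$, with $k_1=0$. For inputs $T_1\subseteq\mathcal C_1$, $T_2\subseteq \mathcal C_2$, $\Sigma_D$, and $\Sigma_Q$, the following hold.*

1. *If $k_2=1$, or if $k_1\le1$ and $\mathcal C_2=\mathsf L_{k_2}$, then CQ- and hom-conservativity are decidable.*
2. *If $k_1\le 1$, $k_2\ge2$, and $\mathcal C_2\in\{\mathsf G_{k_2},\mathsf{FG}_{k_2}\}$, then both are $\Pi^0_1$-complete.*
3. *If $k_1,k_2\ge2$, then CQ-conservativity is $\Pi^0_1$-complete and hom-conservativity is $\Sigma^1_1$-complete.*

The proof is assembled at the end of Section 5. We begin with three general lemmas.

**Lemma 1.** *For frontier-guarded TGDs, CQ-conservativity is in $\Pi^0_1$ and hom-conservativity is in $\Sigma^1_1$.*

*Proof.* A counterexample $(D,q,\bar a)$ to CQ-conservativity can be checked by (F1). Hom-conservativity says that for every $D$ there is a function $h$ that is a homomorphism between two uniformly recursively enumerable instances. The condition on $h$ is arithmetical, and $\Sigma^1_1$ is closed under number quantifiers. ∎

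The next lemma is the singleton argument of Konev et al. (2011) and JLM.

**Lemma 2.** *If $T_2$ is linear, then in both parts of Definition 1 it suffices to consider databases with at most one fact.*

*Proof.* Consider the instances $\mathsf{chase}_{T_2}(D')$ for $D'\subseteq D$ with $|D'|\le1$, taken with disjoint sets of nulls. By linearity, their union is a universal model of $D$ and $T_2$. Moreover, $\mathsf{chase}_{T_1}(D')\to\mathsf{chase}_{T_1}(D)$. So homomorphisms for the parts combine into one for the union, and likewise for finite subinstances. ∎

Let $D$ be a database and $K$ a countable instance whose constants are in $\mathsf{adom}(D)$. A structure $I$ *absorbs* $(D,K)$ if every homomorphism from $D$ to $I$ extends to $D\cup K$.

**Lemma 3.** *Let $T$ be frontier-guarded. Then*

1. *$K\to\mathsf{chase}_T(D)$ iff every model of $T$ absorbs $(D,K)$;*
2. *$K\to^{\lim}\mathsf{chase}_T(D)$ iff every finite model of $T$ absorbs $(D,K)$.*

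*Proof.* Point 1 holds because the chase is a universal model.

For Point 2, assume $K\to^{\lim}\mathsf{chase}_T(D)$, and let $g$ map $D$ to a finite model $I$ of $T$. Since $g$ extends to the chase, it extends to each finite part of $K$. By König's lemma it extends to $K$.

Conversely, let $F\subseteq K$ be finite with $F\not\to\mathsf{chase}_T(D)$. Read the constants of $D$ as variables $\bar x$. Then $D$ becomes a conjunction $D(\bar x)$, and $F$ becomes a CQ $q_F(\bar x)$. With a fresh symbol $U$, the sentence
$$T\wedge\exists\bar x\,\big(D(\bar x)\wedge U(\bar x)\wedge\neg q_F(\bar x)\big)$$
is in GNFO and holds in an expansion of the chase. By (F2) it has a finite model. This model does not absorb $(D,K)$. ∎

**Example 1** (after Botoeva et al. 2016). Let $T_1$ consist of $A(x)\to\exists y\,B(y)$ and $B(x)\to\exists y\,(R(x,y)\wedge B(y))$. Let $T_2$ be the same set with $R(y,x)$ in place of $R(x,y)$, and let $\Sigma_D=\{A\}$ and $\Sigma_Q=\{R\}$. The backward infinite path generated by $T_2$ does not map to the forward path generated by $T_1$. But every finite model of $T_1$ with an $A$-fact has an $R$-cycle. So $T_2$ is CQ-conservative over $T_1$, but not hom-conservative.

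## 4 Undecidability

This section establishes the lower bounds in the following strong form.

**Theorem 2.** *The following hold for TGDs with at most two frontier variables over symbols of arity at most three.*

1. *There are a fixed set $T_{\mathsf{grid}}$ of IDs and fixed schemas $\Sigma_D,\Sigma_Q$ such that, for a given set $T_1$ of IDs, hom-conservativity of $T_{\mathsf{grid}}$ over $T_1$ is $\Sigma^1_1$-hard and CQ-conservativity is $\Pi^0_1$-hard.*
2. *Triviality of guarded single-head TGDs is $\Pi^0_1$-hard, for a fixed schema $\Sigma_D=\Sigma_Q$.*

### 4.1 Terms and Signals

*Terms* are built from binary relation symbols by converse $e^-$, composition $e\circ f$, and intersection $e\cap f$. We write $e^n$ for the $n$-fold composition. Each term defines a CQ $e(x,y)$, and $P\sqsubseteq e$ denotes the TGD $P(x,y)\to e(x,y)$.

**Lemma 4.** *A rule $P\sqsubseteq e$ can be replaced by IDs of width two over fresh symbols of arity at most three. For databases without the fresh symbols, this does not change the chase on the old symbols, up to $\equiv$.*

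*Proof.* Take a binary symbol $[f]$ for each subterm $f$ of $e$. Use the IDs
$$P\sqsubseteq[e],\quad [R]\sqsubseteq R,\quad [f^-]\sqsubseteq[f]^-,\quad [f\cap g]\sqsubseteq[f],\quad [f\cap g]\sqsubseteq[g].$$
For each subterm $f\circ g$, take a ternary symbol $C$ and the IDs
$$[f\circ g](x,y)\to\exists z\,C(x,z,y),\quad C(x,z,y)\to[f](x,z),\quad C(x,z,y)\to[g](z,y).$$
These IDs imply $P\sqsubseteq e$. Conversely, a model of $P\sqsubseteq e$ expands to a model of the IDs: interpret $[f]$ as $f$, and $C$ as $f(x,z)\wedge g(z,y)$. ∎

We may therefore reason about the chase of the rules $P\sqsubseteq e$ themselves.

Let $m\ge1$. An *$m$-network* has a *hub* $c$ and a set of *stations* $u$, each with two numbers $\mathsf{in}(u),\mathsf{out}(u)\in\{0,\dots,m-1\}$. For each station it contains

- a directed $E$-path of length $m+\mathsf{in}(u)$ from $c$ to $u$, and
- a directed $E$-path of length $2m-\mathsf{out}(u)$ from $u$ to $c$.

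The inner elements of all these paths are new and pairwise distinct, and there are no other $E$-facts.

**Lemma 5.** *For stations $u,v$ of an $m$-network, $E^m(c,u)$ holds iff $\mathsf{in}(u)=0$, and $E^{3m}(u,v)$ holds iff $\mathsf{out}(u)=\mathsf{in}(v)$.*

*Proof.* A walk from $c$ meets its first station $u$ after exactly $m+\mathsf{in}(u)$ steps. This gives the first claim. A non-empty walk between stations consists of trips from a station $u'$ through $c$ to a station $v'$. Such a trip has length $3m-\mathsf{out}(u')+\mathsf{in}(v')\ge 2m+1$. So a walk of length $3m$ is a single trip, and the second claim follows. ∎

### 4.2 Recurring Tilings

A *tiling system* consists of a finite set $\Theta$ of tiles and relations $H,V\subseteq\Theta^2$. A *tiling* is a map $\tau:\mathbb N^2\to\Theta$ with $(\tau(x,y),\tau(x+1,y))\in H$ and $(\tau(x,y),\tau(x,y+1))\in V$ for all $x,y$. Given $\Theta_0\subseteq\Theta$, it is *recurring* if $\tau(0,y)\in\Theta_0$ for infinitely many $y$. The existence of a tiling is $\Pi^0_1$-complete (Berger 1966). The existence of a recurring tiling is $\Sigma^1_1$-complete (Harel 1985).

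We present a tiling by its finite antidiagonals. A *configuration* is a word $s=d\,\sharp^n$ with $d\in\Theta^+$ and $n\ge0$. Letters are numbered from $0$. For $s'=d'\sharp^{n'}$, write $s\vdash s'$ if

1. $|d'|=|d|+1$, and $(d[j],d'[j])\in V$ and $(d[j],d'[j+1])\in H$ for all $j<|d|$; and
2. $|s'|\le|s|$ or $d[0]\in\Theta_0$.

**Lemma 6.** *There is a recurring tiling iff there is an infinite sequence $s_0\vdash s_1\vdash\cdots$.*

*Proof.* Given a recurring $\tau$, let $d_i=\tau(0,i)\,\tau(1,i-1)\cdots\tau(i,0)$. Let $n_i\geq 0$ be least with $\tau(0,i+n_i)\in\Theta_0$. If $d_i[0]\notin\Theta_0$, then $n_{i+1}=n_i-1$. Hence the words $d_i\sharp^{n_i}$ form a sequence as required.

Given a sequence with $s_i=d_i\sharp^{n_i}$, we have $|d_i|>i$. By Condition 1, $\tau(x,y)=d_{x+y}[x]$ is a tiling. The lengths $|s_i|$ are unbounded, so Condition 2 gives $d_i[0]\in\Theta_0$ infinitely often. ∎

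Give the letters of $\Theta\cup\{\sharp\}$ distinct non-zero binary codes of a common length $\ell$. Let $\hat s\in\{0,1\}^\omega$ be the code of $s$ followed by zeros. For $s\vdash s'$, write $\hat s$ and $\hat s'$ on two tracks and cut off after $\ell\cdot\max(|s|,|s'|)$ positions.

The resulting words over $\{0,1\}^2$ form a regular language, because Conditions 1 and 2 can be checked while remembering only the first tile and the preceding pair of letters. Let $\mathcal A$ be a finite automaton for this language. It is computable from the tiling system and $\Theta_0$.

### 4.3 The Reduction for Inclusion Dependencies

Let $\Sigma_D=\{A\}$ and $\Sigma_Q=\{E,S,\mathsf{Row}\}$. The set $T_1$ builds all accepted words, from right to left, on top of an infinite ray of zeros:
$$
\begin{array}{ll}
A(c)\to\exists x\,\mathsf{Ray}(c,x), \qquad \mathsf{Ray}\sqsubseteq\mathsf{Ray}\circ S^-,\qquad \mathsf{Ray}\sqsubseteq B_{00},\\[1mm]
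\mathsf{Ray}\sqsubseteq P_q & \text{for final states } q,\\[1mm]
P_{q'}\sqsubseteq (P_q\cap B_{ab})\circ S & \text{for transitions } (q,(a,b),q'),\\[1mm]
P_q(c,x)\to\mathsf{Row}(x) & \text{for initial states } q,\\[1mm]
B_{ab}\sqsubseteq E^{2+a}\cap (E^{4-b})^- & \text{for } a,b\in\{0,1\}.
\end{array}
$$

Let $J=\mathsf{chase}_{T_1}(\{A(c)\})$. Call $x$ a station if $B_{ab}(c,x)\in J$ for some $a,b$. The pair $(a,b)$ is unique, and we put $\mathsf{in}(x)=a$ and $\mathsf{out}(x)=b$. The $E$-facts of $J$ then form a $2$-network.

Each station has exactly one $S$-successor, which is again a station. The *trace* of $x$ is the infinite sequence of pairs $(\mathsf{in},\mathsf{out})$ along the $S$-path from $x$. By induction on the chase and on the length of $w$, the traces of the stations with $P_q(c,x)$ are exactly the sequences $w(0,0)^\omega$ with $w$ accepted from $q$. Therefore:

$(*)$ The elements in $\mathsf{Row}$ are stations, and their traces are exactly the pairs $(\hat s,\hat s')$ with $s\vdash s'$.

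The set $T_{\mathsf{grid}}$ does not depend on the tiling system:
$$
\begin{array}{l}
A(c)\to\exists x\,\mathsf{First}(c,x),\qquad \mathsf{First}(c,x)\to\exists y\,\mathsf{Pair}(x,y),\\[1mm]
\mathsf{Pair}(x,y)\to\exists z\,\mathsf{Pair}(y,z),\qquad \mathsf{Pair}(x,y)\to\mathsf{Row}(x),\\[1mm]
\mathsf{Pair}\sqsubseteq\mathsf{Ladder},\qquad \mathsf{Ladder}\sqsubseteq E^6\cap(S\circ\mathsf{Ladder}\circ S^-).
\end{array}
$$

Let $K=\mathsf{chase}_{T_{\mathsf{grid}}}(\{A(c)\})|_{\Sigma_Q}$. It contains nulls $y_0,y_1,\dots$ in $\mathsf{Row}$, and one ladder for each $i$. The rails of this ladder are infinite $S$-paths starting at $y_i$ and at $y_{i+1}$. Its $j$-th rung is an $E$-path of length six from the $j$-th element of the first rail to the $j$-th element of the second.

**Lemma 7.** *$K\to J$ iff there is a recurring tiling. If $\Theta_0=\Theta$, then $K\to^{\lim}J$ iff there is a tiling.*

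*Proof.* A homomorphism must send each $y_i$ to a station in $\mathsf{Row}$. By $(*)$, this station has a trace $(\hat s_i,\hat s_i')$ with $s_i\vdash s_i'$, and every such step is available. Since $S$ is functional in $J$, these choices determine the images of all rails. By Lemma 5, the $j$-th rung of the $i$-th ladder can then be mapped iff $\hat s_i'[j]=\hat s_{i+1}[j]$. So $K\to J$ iff the steps can be chosen with $s_i'=s_{i+1}$ for all $i$. Lemma 6 gives the first claim.

Let $\Theta_0=\Theta$. If there is a tiling, then $K\to J$ by the first claim. Conversely, assume $K\to^{\lim}J$ and fix $n$. Map the finite part of $K$ that contains $y_0,\dots,y_n$ and the ladders between them up to their first $\ell(n+1)$ rungs. This gives steps $s_i\vdash s_i'$ for $i\le n$ such that $s_i'$ and $s_{i+1}$, padded with blanks, agree on their first $n+1$ letters.

Let $d_i$ and $d_i'$ be the tile parts of $s_i$ and $s_i'$. By induction, $|d_i|>i$ for $i\le n$, and $d_{i+1}[j]=d_i'[j]$ for $j\le i+1\le n$. Hence $\tau(x,y)=d_{x+y}[x]$ correctly tiles the triangle $x+y\le n$. As $n$ is arbitrary, König's lemma yields a tiling. ∎

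By Lemma 2, only the databases $\emptyset$ and $\{A(c)\}$ matter, and both chases of $\emptyset$ are empty. Lemmas 4 and 7 thus prove Point 1 of Theorem 2.

Two consequences are worth recording. First, IDs are sticky (Calì, Gottlob, and Pieris 2010), so the lower bounds hold for sticky TGDs, one of the classes that JLM ask about.

Second, the lower bounds hold for the traditional notion of conservative extension, where $T_1\subseteq T_2$ and $\Sigma_D=\Sigma_Q$ is the schema of $T_1$. Take $T_2=T_1\cup T_{\mathsf{grid}}$, with disjoint auxiliary symbols. No rule body mentions $E$, $S$, or $\mathsf{Row}$, and no head mentions $A$. On the schema of $T_1$, the rules of $T_{\mathsf{grid}}$ therefore only add a disjoint copy of $K$ for each $A$-fact, and Lemma 7 applies again.

### 4.4 The Reduction for Triviality

We now prove Point 2. As in JLM, the database supplies a candidate structure and guarded rules verify it before a ladder is generated. Our ladder simulates a two-head automaton, a classical source of undecidability (Rosenberg 1966).

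An automaton $M$ has states $0,\dots,m-1$, an alphabet $\Gamma$, an end marker $\dashv$, and a partial transition function $\delta(q,a)=(q',d)$ with $d\in\{0,1\}$. We require $d=0$ for $a={\dashv}$. On input $w=a_1\cdots a_n\in\Gamma^+$, put $a_{n+1}={\dashv}$. The two heads take turns, so the run is given by
$$q_0=0,\qquad i_0=i_1=1,\qquad \delta(q_k,a_{i_k})=(q_{k+1},d),\qquad i_{k+2}=i_k+d.$$
The automaton *halts* if it reaches an undefined transition.

Take an instance of Post's correspondence problem, given by non-erasing morphisms $f_0,f_1$ on $\Gamma^*$. It is $\Pi^0_1$-complete whether $f_0(w)\ne f_1(w)$ for all $w\in\Gamma^+$ (Post 1946). Let head $j$ spell out $f_j(w){\dashv}$, one symbol per turn. The state stores whose turn it is, the offset of each head within the image of its current letter, and the last symbol spelled by head $0$. If head $1$ spells a different symbol, $M$ enters an idle state in which it loops on every letter without moving. If both heads spell $\dashv$, it halts. Thus $M$ halts on $w$ iff $f_0(w)=f_1(w)$.

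Let $\Sigma_D=\Sigma_Q=\{E,N,\mathsf{At},\mathsf{Tri}\}$, where $\mathsf{Tri}$ is ternary and the other symbols are binary. For $a\in\Gamma\cup\{\dashv\}$, define
$$g_a=\bigcap_{\delta(q,a)=(q',d)}\big(E^{m+q}\cap(E^{2m-q'})^-\big)\circ\big(\mathsf{At}^-\cap N^{2-d}\big).$$
Because of the idle state, the intersection has at least one member.

The database $D_w$ has constants $c,x_1,\dots,x_{n+1}$ and the facts $N(x_i,x_{i+1})$. For each $i$ it contains the atoms of $g_{a_i}(c,x_i)$, with new constants for the quantified variables. Finally, $\mathsf{Tri}$ holds for all triples of its constants.

For each transition $\delta(q,a_i)=(q',d)$, let $u_{i,q}$ be the middle element of the corresponding composition. The following hold in $D_w$.

- The $E$-facts form an $m$-network with hub $c$ and stations $u_{i,q}$, where $\mathsf{in}(u_{i,q})=q$ and $\mathsf{out}(u_{i,q})=q'$.
- The $\mathsf{At}$-facts are exactly the facts $\mathsf{At}(x_i,u_{i,q})$.
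- $N^2(u_{i,q},y)$ holds iff $y=x_{i+d}$.

The set $T$ has two parts. The *verifier* uses a fresh binary symbol $\langle f\rangle$ for each subterm $f$ of the terms $g_a$. Its rules are listed below. In each of them, the guard $\mathsf{Tri}(x,y,z)$ is added to the body.
$$
\begin{array}{l}
R(x,y)\to\langle R\rangle(x,y),\qquad \langle f\rangle(y,x)\to\langle f^-\rangle(x,y),\\[1mm]
\langle f\rangle(x,y)\wedge\langle g\rangle(x,y)\to\langle f\cap g\rangle(x,y),\\[1mm]
\langle f\rangle(x,z)\wedge\langle g\rangle(z,y)\to\langle f\circ g\rangle(x,y),\\[1mm]
\langle g_\dashv\rangle(x,y)\to\mathsf{Word}(x,y),\qquad \mathsf{Start}(x,y)\to\mathsf{Word}(x,y),\\[1mm]
\langle g_a\rangle(x,y)\wedge N(y,z)\wedge\mathsf{Word}(x,z)\to\mathsf{Start}(x,y)\quad\text{for }a\in\Gamma.
\end{array}
$$
The *generator* consists of the rules
$$\mathsf{Start}\sqsubseteq E^m\circ(\mathsf{At}^-\cap\mathsf{Run}),\qquad
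\mathsf{Run}\sqsubseteq\big(E^{3m}\cap(N^2\circ\mathsf{Run}^-)\big)\circ\mathsf{At}^-,$$
converted into IDs by Lemma 4. All rules of $T$ are guarded and single-head, with frontier size at most two and arity at most three.

From a fact $\mathsf{Start}(c,x)$, the generator produces a $\Sigma_Q$-instance $K(c,x)$. It has elements $p_0=p_1=x$, nulls $p_2,p_3,\dots$ and $u_0,u_1,\dots$, and the following facts and paths, for $k\ge 0$:
$$E^m(c,u_0),\qquad \mathsf{At}(p_k,u_k),\qquad N^2(u_k,p_{k+2}),\qquad E^{3m}(u_k,u_{k+1}).$$

**Lemma 8.** *$K(c,x_1)\to D_w$ iff $M$ does not halt on $w$.*

*Proof.* Consider a homomorphism. The $\mathsf{At}$-facts force it to send each $p_k$ to some $x_{i_k}$ and $u_k$ to a station $u_{i_k,q_k}$. Here $i_0=i_1=1$, and $\delta(q_k,a_{i_k})$ is defined, say as $(q',d)$. By Lemma 5 and the properties of $D_w$, the paths can be mapped iff $q_0=0$ and, for all $k$, $q_{k+1}=q'$ and $i_{k+2}=i_k+d$. These conditions describe an infinite run. Conversely, an infinite run defines such a homomorphism. ∎

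Let $D$ be any $\Sigma_D$-database. No rule derives a $\mathsf{Tri}$-fact, so the verifier applies only to constants. Every $\Sigma_Q$-fact made by the generator contains a null and is therefore never used by the verifier. Hence $\mathsf{chase}_T(D)|_{\Sigma_Q}$ consists of $D$ and one instance $K(c',x')$ for each derived fact $\mathsf{Start}(c',x')$. These instances have disjoint sets of nulls.

Suppose that $w$ solves the correspondence problem. The verifier derives $\mathsf{Start}(c,x_1)$ on $D_w$, and $K(c,x_1)\not\to D_w$ by Lemma 8. So $T$ is not trivial.

Suppose that there is no solution, and let $\mathsf{Start}(c',x')$ be derived on $D$. By induction on its derivation, there are a word $w\in\Gamma^+$ and a homomorphism from $D_w|_{\{E,N,\mathsf{At}\}}$ to $D$ with $c\mapsto c'$ and $x_1\mapsto x'$. Since $M$ does not halt on $w$, composition with Lemma 8 gives $K(c',x')\to D$. These homomorphisms combine, so $T$ is trivial. This completes the proof of Theorem 2.

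## 5 Decidability

Both reductions pass two elements down the chase in a relation that queries cannot see. The first theorem of this section shows that some such hiding is necessary. Call $T$ *$\Sigma$-visible* if every existential TGD in $T$ with at least two frontier variables has a $\Sigma$-atom, in its body or head, that contains the frontier.

**Theorem 3.** *CQ- and hom-conservativity are decidable for frontier-guarded $T_1,T_2$ such that $T_2$ is $\Sigma_Q$-visible.*

The condition holds if $T_2$ is frontier-one, and also if $\Sigma_Q$ contains all symbols of $T_2$. It holds as well if $T_2$ is single-head over symbols of arity at most two, since its existential rules are then frontier-one. So neither the frontier bound nor, for single-head rules, the arity bound in Theorem 2 can be lowered.

The second theorem restricts $T_1$ instead of $T_2$.

**Theorem 4.** *Given a frontier-one set $T_1$, a frontier-guarded set $T_2$, a database $D$, and a schema $\Sigma$, it is decidable whether $\mathsf{chase}_{T_2}(D)|_\Sigma\to\mathsf{chase}_{T_1}(D)$. The same holds for $\to^{\lim}$.*

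### 5.1 Grammars for the Chase

We describe chases by deterministic hyperedge replacement, as used for the equational graphs of Courcelle (1989). A *grammar* has finitely many special relation symbols, called *nonterminals*. Each nonterminal $X$ has exactly one *production*
$$X(\bar x)\to\exists\bar z\,\psi_X(\bar x,\bar z),$$
where $\psi_X$ is a finite set of terminal and nonterminal atoms. Nonterminal atoms and facts never have repeated arguments. A *seed* is a finite set $B$ of terminal and nonterminal facts.

The *unfolding* of $B$ is a tree in which each node has a *bag* of elements and *holds* some facts. The root has bag $\mathsf{adom}(B)$ and holds $B$. For each nonterminal fact $X(\bar b)$ that it holds, a node has a child labelled $X$. This child has bag $\bar b\bar c$, where $\bar c$ are fresh nulls, and it holds $\psi_X(\bar b,\bar c)$. The *value* $\mathsf{val}(B)$ is the set of terminal facts in the tree. In $\mathsf{val}(X(\bar x))$, the variables $\bar x$ are read as elements.

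**Lemma 9.** *From a frontier-guarded set $T$ one can compute a grammar $\mathcal G_T$, and a CQ $q_X(\bar x)$ for each nonterminal $X$, with the following properties.*

1. *If $\bar x$ is non-empty, one atom of $q_X$ contains it. If $I\models T$ and $I\models q_X(\bar b)$, then $\bar x\mapsto\bar b$ extends to a homomorphism from $\mathsf{val}(X(\bar x))$ to $I$.*
2. *For a database $D$, let $D^T$ consist of the facts of $\mathsf{chase}_T(D)$ over $\mathsf{adom}(D)$ and of all nonterminal facts $X(\bar a)$ over $\mathsf{adom}(D)$ with $D,T\models q_X(\bar a)$. This seed is computable, and $\mathsf{val}(D^T)\equiv\mathsf{chase}_T(D)$.*
3. *For each $X$ there is an existential TGD in $T$ that, after identifying some frontier variables, has frontier $\bar x$ and head contained in $\psi_X$. Every nonterminal atom of $\psi_X$ contains a variable from $\bar z$.*

A grammar is *$\Sigma$-visible* if, for each nonterminal $X$ of arity at least two, some $\Sigma$-atom of $\psi_X$ contains all of $\bar x$. For such grammars, the existence of a homomorphism can be defined in GNFP.

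**Lemma 10.** *Given a $\Sigma$-visible grammar and a nonterminal $X$, one can compute a GNFP formula $\theta_X(\bar x)$ with the following property. For every structure $I$, we have $I\models\theta_X(\bar b)$ iff $\bar x\mapsto\bar b$ extends to a homomorphism from $\mathsf{val}(X(\bar x))|_\Sigma$ to $I$.*

Both lemmas are proved in the appendix.

### 5.2 Visible Frontiers

We prove Theorem 3. Suppose that a $\Sigma_Q$-atom witnessing visibility occurs in a rule body. Add a copy of it to the head, with fresh existential variables in place of its non-frontier variables. The new rule is equivalent to the old one. By Lemma 9(3), we may thus assume that $\mathcal G_{T_2}$ is $\Sigma_Q$-visible. Take the formulas $\theta_X$ from Lemma 10.

Let $q$ be one of the queries $q_X$, or an atom $R(\bar x)$ with $R\in\Sigma_Q$. By (F3), there is a computable GNFP formula $\mathsf{cert}_q$ such that
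$$I\models\mathsf{cert}_q(\bar b)\quad\text{iff}\quad I|_{\Sigma_D},T_2\models q(\bar b).$$
To obtain it, treat all input relations of the Datalog program outside $\Sigma_D$ as empty. The equivalence extends to infinite $I$, since both sides hold iff they hold for a finite part. Define
$$\Phi=\bigwedge_{R\in\Sigma_Q}\forall\bar x\,\big(\mathsf{cert}_R(\bar x)\to R(\bar x)\big)\ \wedge\ \bigwedge_X\forall\bar x\,\big(\mathsf{cert}_{q_X}(\bar x)\to\theta_X(\bar x)\big).$$

**Lemma 11.** *A structure $I$ satisfies $\Phi$ iff it absorbs $(D,\mathsf{chase}_{T_2}(D)|_{\Sigma_Q})$ for every $\Sigma_D$-database $D$.*

*Proof.* Let $I\models\Phi$, and let $g$ be a homomorphism from $D$ to $I$. Then $D,T_2\models q(\bar a)$ implies $I\models\mathsf{cert}_q(g(\bar a))$. So $g$ preserves the $\Sigma_Q$-facts of $D^{T_2}$, and it extends to $\mathsf{val}(X(\bar a))|_{\Sigma_Q}$ for each $X(\bar a)\in D^{T_2}$. These instances share only constants. Hence $g$ extends to $\mathsf{val}(D^{T_2})|_{\Sigma_Q}$, and Lemma 9(2) finishes this direction.

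Conversely, assume the absorption property and let $I\models\mathsf{cert}_q(\bar b)$. Some finite $D\subseteq I|_{\Sigma_D}$, which we regard as a database, satisfies $D,T_2\models q(\bar b)$. The inclusion of $D$ in $I$ extends to a homomorphism $h$ on $\mathsf{chase}_{T_2}(D)|_{\Sigma_Q}$. If $q=R(\bar x)$, this gives $R(\bar b)\in I$. If $q=q_X$, Lemma 9(1) maps $\mathsf{val}(X(\bar x))$ into the chase with $\bar x\mapsto\bar b$. Composition with $h$ gives $I\models\theta_X(\bar b)$. ∎

Lemmas 3 and 11 now yield two equivalences:

- $T_2$ is hom-conservative over $T_1$ iff $T_1\wedge\neg\Phi$ has no model.
- $T_2$ is CQ-conservative over $T_1$ iff $T_1\wedge\neg\Phi$ has no finite model.

The sentence $\neg\Phi$ is a disjunction of sentences $\exists\bar x\,(\mathsf{cert}_q(\bar x)\wedge\neg\chi(\bar x))$, with $\chi$ in GNFP. Guard each of these outer negations by an atom $U(\bar x)$ with a fresh symbol $U$. This preserves satisfiability and finite satisfiability, and it turns $T_1\wedge\neg\Phi$ into a GNFP sentence. Theorem 3 follows from (F2).

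### 5.3 Frontier-One Targets

We prove Theorem 4. The idea is that elements which are connected in the source must be mapped close to each other. In the target, all tuples of nearby elements can be given guards. Start with the grammar $\mathcal G_{T_2}$ and the seed $D^{T_2}$, and delete all terminal atoms outside $\Sigma$.

**Splitting the Source.** For a nonterminal $X$, let $\sim_X$ relate two argument positions if they are equal or their elements are connected in $\mathsf{val}(X(\bar x))$. These equivalence relations are computable. Indeed, consider their analogues for unfoldings of depth $n$. They increase with $n$, and the family for depth $n+1$ is determined by the family for depth $n$. So they stabilize at a depth that we can detect.

Introduce a nonterminal $X_C$ for each class $C$ of $\sim_X$, and a nullary nonterminal $X_\emptyset$. In the seed and in every $\psi_X$, replace each atom $Y(\bar u)$ by $Y_\emptyset$ and the atoms $Y_C(\bar u_C)$, where $\bar u_C$ is the subtuple at the positions in $C$. Call the modified right-hand side $\psi'_X$. Two variables of $\bar x$ are connected in $\psi'_X$ iff their positions are related by $\sim_X$.

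The production of $X_C$ takes the connected component of $\psi_X'$ that contains $\bar x_C$. The production of $X_\emptyset$ takes all remaining atoms. Expanding $X_\emptyset$ and all the $X_C$ together produces exactly $\psi_X'$. So the value is unchanged, except that duplicate atoms may be merged, which is harmless up to $\equiv$.

Let $B$ be the new seed and $K=\mathsf{val}(B)$. Then $K\equiv\mathsf{chase}_{T_2}(D)|_\Sigma$. The arguments of each new nonterminal are pairwise connected in its value. By unfolding far enough, we compute a number $r\ge1$ that bounds all distances between them.

Add an atom $\mathsf{Near}_k(\bar x)$, with a fresh symbol $\mathsf{Near}_k$, to the production of each nonterminal of arity $k\ge2$. The resulting grammar is $\Sigma^+$-visible, where $\Sigma^+$ is $\Sigma$ together with the new symbols. Let $K^+$ be the value of $B$ in this grammar.

Let $J=\mathsf{val}(D^{T_1})$, computed in $\mathcal G_{T_1}$. Let $J^+$ be any extension of $J$ by $\mathsf{Near}$-facts that contains $\mathsf{Near}_k(\bar b)$ whenever the elements of $\bar b$ have pairwise distance at most $r$ in $J$. Then
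$$K\to J\iff K^+\to J^+,\qquad K\to^{\lim}J\iff K^+\to^{\lim}J^+.\tag{1}$$
The implications from right to left are immediate. From left to right, homomorphisms do not increase distances. For $\to^{\lim}$, first enlarge the given finite part of $K^+$ by short paths between the arguments of its $\mathsf{Near}$-facts.

**Guarding the Target.** We show that a suitable $J^+$ is generated by linear TGDs. By Lemma 9(3), the nonterminals of $\mathcal G_{T_1}$ have arity at most one, and inside productions they are applied only to new variables. Consider the unfolding of $D^{T_1}$. The *origin* of an element is the topmost node whose bag contains it. An element occurs only in the bags of its origin and of children of its origin.

Adjacent elements of $J$ therefore have equal or adjacent origins. If the elements of $\bar b$ have pairwise distance at most $r$, then so do their origins. All these origins then lie at most $r$ levels below their lowest common ancestor.

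For a node $v$, let $W(v)$ be the union of the bags at most $r$ levels below $v$, including the bag of $v$. Let $J^+$ be $J$ together with all $\mathsf{Near}$-facts over each set $W(v)$. By the previous paragraph, (1) applies to this $J^+$.

Give the root a label of its own. Up to renaming of elements, the subtree at $v$ depends only on the label $X$ of $v$. So we can fix, for each label, an enumeration of the finite set $W(v)$ and a symbol $\widehat X$ of the corresponding arity. For each label, form a linear TGD with body $\widehat X(W(v))$. Its head consists of

- the terminal facts held by $v$;
- all $\mathsf{Near}$-facts over $W(v)$;
- the atom $\widehat Y(W(v'))$ for each child $v'$ of $v$, where $Y$ is the label of $v'$.

The elements whose origins are exactly $r+1$ levels below $v$ are existentially quantified. Let $T^+$ be this finite, computable set of TGDs.

Let $D^+=\{\widehat{X}_0(W(v_0))\}$, where $v_0$ is the root and $X_0$ is its label. We regard the nulls in $W(v_0)$ as fresh constants. They do not occur in $K^+$, so this does not affect (1). Applying the rules of $T^+$ once for each node reproduces the unfolding, with each element created $r+1$ levels ahead of its origin or already present in $D^+$. Hence $\mathsf{chase}_{T^+}(D^+)\equiv J^+$, apart from the symbols $\widehat X$.

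**Deciding Homomorphisms.** Read the constants of $D^+$ as variables $\bar x$. Let $\chi(\bar x)$ be the conjunction of the terminal facts of $B$ and the formulas $\theta_X(\bar a)$ for $X(\bar a)\in B$. Here $\theta_X$ comes from Lemma 10, applied to the $\Sigma^+$-visible grammar. A structure fails to absorb $(D^+,K^+)$ iff it satisfies $\exists\bar x\,(\widehat X_0(\bar x)\wedge\neg\chi(\bar x))$.

By Lemma 3, the GNFP sentence
$$T^+\wedge\exists\bar x\,\big(\widehat X_0(\bar x)\wedge\neg\chi(\bar x)\big)$$
is satisfiable iff $K^+\not\to J^+$, and finitely satisfiable iff $K^+\not\to^{\lim}J^+$. Theorem 4 follows from (1) and (F2).

### 5.4 Proof of Theorem 1

For Point 1, the case $k_2=1$ follows from Theorem 3. If $k_1\le1$ and $T_2$ is linear, Lemma 2 leaves finitely many databases up to renaming. Theorem 4 decides each of them.

For Point 2, Theorem 4 makes both conditions of Definition 1 decidable for each database, so both problems are in $\Pi^0_1$. Hardness is Theorem 2(2), since $T_1=\emptyset$ is always an admissible input.

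For Point 3, the upper bounds are Lemma 1. The lower bounds are Theorem 2(1), since both classes contain all IDs of width at most two. ∎

## 6 Future Work

The complexity of the new decidable cases remains open. Our procedures build large fixpoint sentences, and we have not tried to optimize them. One concrete question is whether the 3ExpTime bound for two frontier-one sets survives when $T_1$ is frontier-guarded.

Two cases outside our classification also deserve attention. The first is triviality for guarded TGDs with several head atoms over binary schemas, where our ternary guard is unavailable. The second is triviality for sticky TGDs, where our verifier rules are not allowed.

## A Proofs for Section 5

### A.1 Proof of Lemma 9

Close $T$ under identification of frontier variables. The result is equivalent to $T$ and frontier-guarded. An instance is now a model as soon as it satisfies every rule at all repetition-free frontier tuples.

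Let $w$ be the largest number of variables in a rule body. A CQ is *small* if it uses only symbols of $T$ and has at most $w$ quantified variables. The *type* of a tuple $\bar b$ in $I$ is the set of small CQs, with free variables among $x_1,\dots,x_{|\bar b|}$, that hold for $\bar b$ in $I$. For each tuple length there are finitely many such CQs, up to renaming of quantified variables.

**The Grammar.** Let $\rho=\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ be an existential rule. Let $t$ be a set of small CQs with free variables among $\bar x$ that contains $\exists\bar y\,\phi$. For each such pair, introduce a nonterminal $X=X_{\rho,t}$. Let $q_X$ be the conjunction of $t$, with quantified variables renamed apart. Let $M_X$ be the chase with $T$ of the atoms of $q_X$ and $\psi$, with variables read as elements.

The *description* of a finite set $P$ of elements in an instance $M$ consists of

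- the facts of $M$ over $P$, and
- the facts $X_{\rho,t}(\bar u)$ such that $\bar u$ is a repetition-free tuple over $P$, and $t$ is the type of $\bar u$ in $M$ and contains the body query of $\rho$.

Let $\psi_X$ be the description of $\bar x\bar z$ in $M_X$, keeping only those nonterminal atoms that contain a variable from $\bar z$. By (F1), the grammar and the seeds $D^T$ are computable. Point 3 holds by construction.

**Point 1.** The query $q_X$ contains the frontier guard of $\rho$. Let $I\models T$ and $I\models q_X(\bar b)$. We define a homomorphism $h$ downwards through the unfolding. We maintain that $I\models q_Y(h(\bar u))$ for each nonterminal fact $Y(\bar u)$ reached.

At such a fact, the body of the rule belonging to $Y$ holds in $I$ at $h(\bar u)$. Map the new elements of the child to witnesses for its head. This assignment extends to a homomorphism from $M_Y$ to $I$. It therefore preserves the terminal facts held by the child, and it makes the queries of the child's nonterminal facts true.

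**Point 2.** Point 1 gives $\mathsf{val}(D^T)\to\mathsf{chase}_T(D)$. For the converse, let $B\subseteq D^T$ be the description of $\mathsf{adom}(D)$ in $\mathsf{chase}_T(D)$. Since $D\subseteq\mathsf{val}(B)$, it suffices to show that $\mathsf{val}(B)\models T$.

Attach a model $M_v$ of $T$ to each node $v$ of the unfolding of $B$. At the root it is $\mathsf{chase}_T(D)$. At a node labelled $X$, it is a copy of $M_X$ in which $\bar x\bar z$ is renamed to the bag. Elements of $M_v$ outside the bag occur in no other $M_u$. The terminal facts held by $v$ are exactly the facts of $M_v$ over its bag.

Let $v'$ be the child of $v$ for the fact $X_{\rho,t}(\bar b)$. The instances $M_v$ and $M_{v'}$ share exactly the elements $\bar b$, and $\bar b$ has type $t$ in $M_v$. It also has type $t$ in $M_{v'}$. Indeed, $M_{v'}$ satisfies $t$ at $\bar b$ by construction. In the other direction, $M_v$ is a model of $T$ that satisfies $t$, and hence the head of $\rho$, at $\bar b$. So $M_{v'}$ maps to $M_v$ by a homomorphism fixing $\bar b$.

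*Claim.* Let $F\subseteq\bigcup_uM_u$ use only symbols of $T$ and have at most $w$ elements. For every node $v$, there is a homomorphism from $F$ to $M_v$ that fixes all elements that $F$ shares with $M_v$.

Choose a finite connected set $Z$ of nodes with $v\in Z$ and $F\subseteq\bigcup_{u\in Z}M_u$. We use induction on $|Z|$. The case $Z=\{v\}$ is clear. Otherwise, pick $u\in Z\setminus\{v\}$ with exactly one neighbour $u'$ in $Z$. Let $\bar b$ be the tuple shared by $M_u$ and $M_{u'}$.

The set $F\cap M_u$ is described by a small CQ about $\bar b$. By equality of types, it maps to $M_{u'}$ with $\bar b$ fixed. Extend this map by the identity on the other elements of $F$. The only elements that $M_u$ shares with the other models indexed by $Z$ are those of $\bar b$. So the extension fixes all facts of $F\setminus M_u$ and all elements of $F$ in $M_v$. Its image has at most $w$ elements and lies in the models indexed by $Z\setminus\{u\}$. The induction hypothesis proves the claim.

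Now let the body of $\rho\in T$ hold in $\mathsf{val}(B)$ at a repetition-free frontier tuple $\bar b$. By frontier-guardedness, some bag contains $\bar b$. Let $v$ be the topmost such node. By the claim, the body holds at $\bar b$ in $M_v$.

If $\rho$ is not existential, its head facts lie in $M_v$ and are over the bag of $v$. So they belong to $\mathsf{val}(B)$. If $\rho$ is existential, note that $v$ is the root or $\bar b$ contains an element created at $v$. Hence $v$ holds $X_{\rho,t}(\bar b)$, where $t$ is the type of $\bar b$ in $M_v$. The corresponding child holds a copy of the head. In both cases $\rho$ is satisfied. ∎

### A.2 Proof of Lemma 10

Fix a structure $I$. Let $\Omega_X$ be the set of tuples $\bar b$ such that $\bar x\mapsto\bar b$ extends to a homomorphism from $\mathsf{val}(X(\bar x))|_\Sigma$ to $I$. Write $\psi_X^\Sigma$ for the conjunction of the terminal $\Sigma$-atoms in $\psi_X$. Consider the system
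$$\Omega_X(\bar x)\leftrightarrow\exists\bar z\,\Big(\psi_X^\Sigma\wedge\bigwedge_{Y(\bar u)\in\psi_X}\Omega_Y(\bar u)\Big),$$
where $Y$ ranges over nonterminals.

The sets $\Omega_X$ solve this system, because different subtrees of an unfolding overlap only in the arguments of their nonterminal facts. Any solution allows us to build homomorphisms downwards through the unfolding. So the $\Omega_X$ form the greatest solution.

If $X$ has arity at least two, let $\gamma_X(\bar x)=\exists\bar z\,\alpha_X$, where $\alpha_X$ is a $\Sigma$-atom of $\psi_X$ containing $\bar x$. Otherwise let $\gamma_X$ be $x=x$ or true, according to the arity. The right-hand side for $X$ implies $\gamma_X$, so every solution is contained in the sets defined by the $\gamma_X$. Complementation within these sets reverses inclusion. The complements of the $\Omega_X$ are therefore the least solution of
$$F_X(\bar x)\leftrightarrow\gamma_X(\bar x)\wedge\neg\exists\bar z\,\Big(\psi_X^\Sigma\wedge\bigwedge_{Y(\bar u)\in\psi_X}\big(\gamma_Y(\bar u)\wedge\neg F_Y(\bar u)\big)\Big).$$

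Each $F_Y$ occurs under two negations, hence positively. After moving the quantifiers of the formulas $\gamma$ outwards, every negation is guarded by a $\Sigma$-atom or an equality, or applies to a sentence. The fixed points have no parameters and contain only guarded tuples. So this least solution is definable in GNFP, and $\theta_X=\gamma_X\wedge\neg F_X$ is the required formula. ∎
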